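# Stochastic capacity expansion with multi-period contracts: a dichotomy for contract lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single resource capacity expansion on an explicitly given scenario tree, with integer demands, node-dependent linear costs, a spot market, and a finite menu $L$ of contract lengths. Length $\infty$ stands for permanent capacity. Taghavi and Huang proved total unimodularity for $L=\{1,\infty\}$. We show that this property holds on every scenario tree if and only if $L\subseteq\{1,2,\infty\}$ or $L\subseteq\{1,k,k+1\}$ for some integer $k\ge2$. For these menus the problem is solvable in strongly polynomial time. For every other fixed menu it is NP-hard, even on binary trees, but has a fully polynomial-time approximation scheme. For $L=\{k,\infty\}$ with $k$ part of the input, it is strongly NP-hard.

*Keywords:* Capacity expansion; Scenario tree; Contract length; Total unimodularity; Complexity dichotomy

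## 1. Introduction

A firm facing uncertain demand can own capacity, buy it on the spot market, or reserve it by contract. Contracts usually run for several periods, and a supplier may offer several lengths. In this paper, we determine exactly which sets of lengths allow the resulting multi-stage stochastic integer program to be solved through its LP relaxation, and we settle the complexity of the problem for all other sets.

With deterministic demand, each purchase covers an interval of periods, and the problem reduces to a network flow problem whatever the lengths are. This goes back to Veinott and Wagner [13]. Ahmed et al. [1] and Huang and Ahmed [6] studied permanent capacity on a scenario tree and exploited a lot-sizing substructure. Erol et al. [2] formulated multi-stage models that combine fixed-duration reservations with on-demand capacity in cloud computing.

The closest work is by Taghavi and Huang [10]. For permanent capacity, one-period contracts and a spot market, they proved that the constraint matrix is an interval matrix, hence totally unimodular, and gave polynomial-time algorithms. Later papers treat networks [11] and lost sales [12]. It is remarked in [10] that the model accommodates contracts of any length, but the integrality theorem is proved for one-period contracts. We show that, alongside permanent capacity, the theorem extends to one- and two-period contracts together and fails for every longer finite length. To our knowledge, neither the classification nor the hardness results below were known.

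Let $\mathcal T$ be a scenario tree with $N$ nodes and $T$ periods, with its root in period 1. Node $n$ has parent $a(n)$, set of children $\mathcal C(n)$ and period $t_n$. The path from the root to $n$ is $\mathcal P(n)$, and $\bar{\mathcal P}(n)=\mathcal P(n)\setminus\{n\}$. A tree is *binary* if every node has at most two children.

A *menu* is a finite set $L\subseteq\{1,2,\dots\}\cup\{\infty\}$. A contract of length $\ell$ supplies capacity in the $\ell$ periods after it is signed. The remaining notation is as follows.

*Parameters:*

- $c_{n,\ell}$: unit cost of a contract of length $\ell\in L$ signed at node $n$;
- $c^s_n$: unit spot price at node $n$;
- $p_n$, $d_n$: probability and demand of node $n$.

*Decision variables:*

- $y_{n,\ell}$: amount contracted at node $n$ with length $\ell$;
- $z_n$: amount bought on the spot market at node $n$.

Costs and probabilities are positive rationals, and demands are positive integers. Numbers are encoded in binary, and the tree is listed node by node. The problem is

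$$
\begin{aligned}
\text{Min}\quad&\sum_{n\in\mathcal T}p_n\Big(\sum_{\ell\in L}c_{n,\ell}\,y_{n,\ell}+c_n^sz_n\Big)\\
\text{s.t.}\quad&\sum_{m\in\bar{\mathcal P}(n)}\ \sum_{\ell\in L:\ \ell\ge t_n-t_m}y_{m,\ell}+z_n\ge d_n&&\forall n\in\mathcal T,\\
&y_{n,\ell},\,z_n\in\mathbb Z_{\ge0}&&\forall n\in\mathcal T,\ \ell\in L.
\end{aligned}\tag{1}
$$

The model of [10] is the case $L=\{1,\infty\}$. We call a menu *good* if

$$L\subseteq\{1,2,\infty\}\qquad\text{or}\qquad L\subseteq\{1,k,k+1\}\ \text{ for some integer }k\ge2.$$

**Theorem 1.** *For a menu $L$, the following are equivalent.*

*(a) $L$ is good.*

*(b) The constraint matrix of model (1) is totally unimodular for every scenario tree.*

*(c) The LP relaxation of every instance of model (1) with menu $L$ has an integral optimal solution.*

*If $L$ is good, model (1) is solvable in strongly polynomial time. For every fixed menu that is not good, it is NP-hard, even on binary scenario trees.*

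For example, $\{2,3\}$ and $\{2,\infty\}$ are tractable, whereas $\{3,\infty\}$ and every $\{2,\ell\}$ with $4\le\ell<\infty$ are NP-hard. We prove (a)⇒(b)⇒(c) here. The algorithm is in Section 2.1. The implication (c)⇒(a) and the NP-hardness are proved in Section 3.3.

**Proof of (a)⇒(b)⇒(c).** The second implication is standard. For the first, suppose that the columns of a 0-1 matrix are the arcs of an oriented tree $H$, and that every row is the incidence vector of a directed path in $H$. Such a matrix is the transpose of a network matrix, so it is totally unimodular [9, Chapter 19]. For a single length, the scenario tree itself essentially serves as $H$. The task is to accommodate several lengths.

Deleting a column amounts to contracting an arc, so it suffices to treat the maximal good menus. Let

$$Q(n)=\{y_{m,\ell}:\ m\in\mathcal P(n),\ \ell\in L\setminus\{1\},\ \ell>t_n-t_m\}.$$

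The constraint of a child $j$ of $n$ contains exactly the variables of $Q(n)$, together with $y_{n,1}$ and $z_j$. We first build an oriented tree in which each $Q(n)$ is a directed path. It has a vertex $o$ and two vertices $n',n''$ for each node $n$, and $n''$ will be one end of $Q(n)$.

*Case $L=\{1,k,k+1\}$.* Let $y_{n,k}$ be the arc from $a(n)''$ to $n'$, or from $o$ to $n'$ if $n$ is the root. Let $y_{n,k+1}$ be the arc from $n'$ to $n''$. Then $Q(n)$ consists of the last $\min\{2k+1,2t_n\}$ arcs of the directed path from $o$ to $n''$.

*Case $L=\{1,2,\infty\}$.* Let $y_{n,\infty}$ join $n'$ to $a(a(n))'$, or to $o$ if $t_n\le2$. Let $y_{n,2}$ join $n'$ and $n''$. Orient both arcs away from $o$ if $t_n$ is even, and towards $o$ if $t_n$ is odd.

The path between $o$ and $n''$ is directed. It consists of $y_{n,2}$ and the variables $y_{m,\infty}$ with $m\in\mathcal P(n)$ and $t_m\equiv t_n\pmod 2$. If $n$ is the root, this path is $Q(n)$. Otherwise, the paths for $n$ and $a(n)$ meet only in $o$, and one enters $o$ while the other leaves it. Their union is therefore a directed path with one end at $n''$. Its arcs are $y_{n,2}$, $y_{a(n),2}$ and all $y_{m,\infty}$ with $m\in\mathcal P(n)$, so it equals $Q(n)$.

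In both cases, attach $y_{n,1}$ as a pendant arc at $n''$. At its new end, attach a pendant arc $z_j$ for each $j\in\mathcal C(n)$. Orient these arcs so that they prolong the directed path $Q(n)$. Finally, attach the spot variable of the root as a pendant arc at $o$. In the resulting tree $H$, every row is a directed path. □

From now on, we absorb the probabilities into the costs, so that $c_{n,\ell}$ and $c_n^s$ denote objective coefficients.

## 2. Algorithms

### 2.1. Dual algorithm for good menus

In this subsection, we apply the classical duality between potentials and flows to the tree $H$.

**Theorem 2.** *If $L$ is good, model (1) can be solved with $O(N^2\log^2N)$ arithmetic operations, in strongly polynomial time. The bound does not depend on the lengths in $L$.*

**Proof.** The tree $H$ has $O(N)$ vertices. Let variable $j$, with cost $c_j$, be the arc $(u_j,v_j)$. Let the path of constraint $n$ run from $s_n$ to $e_n$. Since $H$ is a tree, every assignment to the variables has the form $\pi(v_j)-\pi(u_j)$ for some vertex potentials $\pi$. The LP relaxation becomes

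$$
\begin{aligned}
\text{Min}\quad&\sum_jc_j\big(\pi(v_j)-\pi(u_j)\big)\\
\text{s.t.}\quad&\pi(v_j)-\pi(u_j)\ge0\quad\forall j,\qquad \pi(e_n)-\pi(s_n)\ge d_n\quad\forall n.
\end{aligned}\tag{2}
$$

This program is feasible and bounded. Its dual is an uncapacitated minimum cost flow problem on the arcs of $H$, with cost 0, and the arcs $(s_n,e_n)$, with cost $-d_n$.

Orlin's strongly polynomial algorithm [8] solves such a problem on $\nu$ vertices and $\mu$ arcs in $O(\nu\log\nu\,(\mu+\nu\log\nu))$ operations. Here $\nu,\mu=O(N)$. One Bellman–Ford computation in the residual network then gives optimal potentials in $O(N^2)$ operations. They are integral because the arc costs are integral. □

**Corollary 1.** *If $L$ is a union of two good menus, for example $L=\{k,\infty\}$, then an integer solution costing at most twice the LP optimum can be found in polynomial time.*

**Proof.** Partition $L$ into good menus $L_1,L_2$. Split an optimal LP solution into two parts accordingly, with the spot variables in the first part. Assign each node $n$ to a part that supplies at least $d_n/2$ to it. Twice part $i$ is feasible for the LP with menu $L_i$ and only the constraints assigned to $i$. By Theorem 1(b), an optimal vertex of that LP is integral. The sum of the two vertices is the required solution. □

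### 2.2. Approximation scheme for every fixed menu

We round the contract quantities and then approximate a dynamic program. Storing monotone value functions as step functions with geometrically spaced values is a known technique; see Halman et al. [5].

**Theorem 3.** *Fix any menu $L$. Model (1) can be solved exactly in time polynomial in the input size and $D=\max_nd_n$. For rational $0<\varepsilon\le1$, a solution within a factor $1+\varepsilon$ of the optimum can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Scale the objective coefficients to positive integers. Let $F=L\setminus\{\infty\}$ and $\lambda=\sum_{\ell\in F}\ell$. We may assume that every contract quantity, and the cumulative permanent capacity at every node, is at most $D$. Indeed, truncating these values at $D$ preserves feasibility and increases no purchase.

Let

$$G=\{0\}\cup\big\{\min\{D,\lfloor(1+\varepsilon)^i\rfloor\}:\ i=0,1,\dots\big\}.$$

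Then $|G|=O(\varepsilon^{-1}\log(2D))$. For every integer $v\in[0,D]$, some $g\in G$ satisfies $v\le g\le(1+\varepsilon)v$. Restricting the finite-length contracts to quantities in $G$ thus increases the optimum by a factor of at most $1+\varepsilon$.

A state at node $n$ is a pair $(u,X)$. The vector $u$ lists the quantities of the finite-length contracts in force at $n$. It has at most $\lambda$ entries, whose sum we denote by $|u|$. The integer $X\in[0,D]$ is the permanent capacity available at $n$. The vector $u$ and the new contracts $y\in G^F$ determine the vector $u'$ at the children of $n$. The restricted problem satisfies the recursion

$$
V_n(u,X)=c_n^s(d_n-X-|u|)^++\min_{\substack{y\in G^F\\X'\in\{X,\dots,D\}}}\Big\{c_{n,\infty}(X'-X)+\sum_{\ell\in F}c_{n,\ell}y_\ell+\sum_{m\in\mathcal C(n)}V_m(u',X')\Big\}.\tag{3}
$$

If $\infty\notin L$, we fix $X=X'=0$ and omit the permanent cost. With $\{0,\dots,D\}$ in place of $G$, recursion (3) is the exact algorithm.

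For the approximation, put $\delta=\varepsilon/(2T)$. Define $W_n$ from the leaves upwards by evaluating the right side of (3) with $W_m$ in place of $V_m$, and rounding the result up to the set $\{0\}\cup\{(1+\delta)^i:i\ge0\}$. Every nonzero value being rounded is at least 1, so induction gives

$$V_n\le W_n\le(1+\delta)^{T-t_n+1}V_n\le(1+\varepsilon)V_n.$$

Induction also shows that $W_n(u,\cdot)$ is nonincreasing. If $(y,X')$ is a minimizer for $X_1$ and $X_2>X_1$, then $(y,\max\{X',X_2\})$ costs no more for $X_2$.

Buying only on the spot market shows that $V_n\le U:=\sum_mc_m^sd_m$. Hence $W_n(u,\cdot)$ has at most $J=O(\delta^{-1}\log(2U))$ steps. We store the value and left endpoint of each step.

Once this is done for the children of $n$, the minimum over $X'$ is attained at $X$ or at a stored left endpoint. This holds because, between such points, the sum over the children is constant and the purchase cost increases. One evaluation of $W_n$ therefore needs at most $|G|^{|F|}(1+NJ)$ candidates. Binary search finds all steps of $W_n(u,\cdot)$ with $O(J\log(2D))$ evaluations. There are at most $N|G|^\lambda$ pairs $(n,u)$, and all numbers have polynomial length. The total time is thus polynomial for fixed $L$.

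By induction, following the minimizers from a state $(u,X)$ at $n$ costs at most $W_n(u,X)$. Starting at the root with no capacity gives a solution within $(1+\varepsilon)^2\le1+3\varepsilon$ of the optimum. It remains to replace $\varepsilon$ by $\varepsilon/3$. □

## 3. Hardness

In this section, we show that every menu that is not good can simulate addition and halving. Encoding Subset Sum through repeated doubling is a known way to prove hardness for integer programs of small treewidth; see Ganian and Ordyniak [3], who build on Jansen and Kratsch [7]. Those reductions are free to choose the constraint matrix. Here the matrix is dictated by a scenario tree and the given menu.

### 3.1. Tree systems

A *tree system* consists of the following data:

- a rooted tree;
- variables, each placed at a node $v$ with a length $\ell\in L$, at most one for each pair $(v,\ell)$, and each declared *free* or *nonnegative*;
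- a set $R$ of *marked* nodes, with integer targets $b_w\ge0$ for $w\in R$.

A variable of length $\ell$ at $v$ *reaches* $v$ and all descendants of $v$ at distance less than $\ell$. The *load* of a node is the sum of the variables that reach it. A solution must respect the sign restrictions and give every $w\in R$ load exactly $b_w$.

The system is *proper* if every variable reaches a marked node, and every marked node with target 0 is reached by a free variable.

**Lemma 1.** *Given a proper tree system and a positive integer $M$, one can construct in polynomial time an instance of model (1) and an integer $K$ with the following properties.*

*(i) If the instance has an integer solution of cost at most $K$, then the system has an integer solution.*

*(ii) If the system has a real solution with all entries in $[-M,M]$, then the LP relaxation has a solution of cost at most $K$. This solution is integral if the given one is.*

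*(iii) The demands, the objective coefficients and $K$ are integers bounded by a polynomial in $M$, the targets, and the numbers of nodes and variables. If the given tree is binary, so is the scenario tree.*

**Proof.** Extend every leaf by a path with at least one edge, so that all leaves have the same depth. Give the leaves equal probabilities, and let $N$ be the number of nodes of this scenario tree.

For each $w\in R$, choose a child $w^+$. The variable $y_{v,\ell}$ occurs in the constraint of $w^+$ exactly when a variable of length $\ell$ at $v$ reaches $w$. Represent a system variable $\xi$ placed at $(v,\ell)$ by $y_{v,\ell}=\xi+M$ if it is free, and by $y_{v,\ell}=\xi$ otherwise. Call these model variables *selected*. Set

$$d_{w^+}=b_w+M\cdot\#\{\text{free variables that reach }w\},$$

which is positive by properness. Give all other nodes demand 1. The equation at $w$ now says that the selected variables supply exactly $d_{w^+}$ to $w^+$.

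Let $S=\sum_{w\in R}d_{w^+}$ and $K=(N+1)S+N$. Choose the unit costs so that the objective coefficients are:

- $(N+1)r$ for a selected variable that reaches $r\ge1$ marked nodes;
- 1 for $z_n$, if $n$ is not of the form $w^+$;
- $K+1$ for every other variable.

The selected variables then cost $N+1$ times their total supply to the nodes $w^+$.

An integer solution of cost at most $K$ uses no variable with coefficient $K+1$. Hence the selected variables supply at least $d_{w^+}$ to each $w^+$. Their total supply is an integer at most $K/(N+1)<S+1$. All these inequalities are therefore equalities, which proves (i).

For (ii), use the corresponding selected variables, and put $z_n=1$ at every node not of the form $w^+$. The cost is at most $(N+1)S+N$. Property (iii) is clear from the construction. □

### 3.2. Three gadgets

**Lemma 2.** *A menu that is not good contains lengths $k,\ell$ of one of the following types:*

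$$\text{(A)}\quad 3\le k<\infty,\ \ k+2\le\ell\le\infty;\qquad\qquad\text{(B)}\quad k=2,\ \ 4\le\ell<\infty.$$

*In particular, it contains a finite length $h\ge3$.*

**Proof.** The set $L\setminus\{1\}$ has at least two elements, so its least element $k$ is finite. If $k\ge3$, then $L\not\subseteq\{1,k,k+1\}$ gives (A). If $k=2$ and (B) fails, then $L\subseteq\{1,2,3,\infty\}$. Since $L$ is not good, it contains both 3 and $\infty$, which gives (A). □

Fix such a menu and such $k,\ell,h$. A *gadget* is a tree system in which an extra term $\alpha$, the *input*, is added to the load of the root and of no other node. Certain leaves, which are unmarked, distinct from the root and carry no variables, are its *outputs*. The value of an output is its load. We require outputs to be *clean*: in every solution, the gadget's variables contribute a total of zero to any node attached strictly below an output.

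We connect gadgets by identifying the root of one with an output of another. By cleanness and induction from the top, the only net effect of earlier gadgets on a later one is to supply its input.

In the descriptions below, $v_0$ is the root, and $v_0,v_1,v_2$ is a downward path. A *branch from $v$ to depth $j$* is a new path hanging from $v$ and ending at depth $j$, where $v_0$ has depth 0. A variable of length $\ell$ at depth $i$ reaches down to depth $i+\ell-1$. Variables are free and targets are 0 unless stated otherwise.

**Reflector with target $b$.** Place a variable $\eta$ of length $h$ at $v_0$, and mark $v_0$ with target $b$. The output is the end of a branch from $v_0$ to depth $h-1$. Its value is $\eta=b-\alpha$.

If $b>0$, we may declare $\eta$ nonnegative. Two such reflectors in series form a *filter for $[0,b]$*. A filter is solvable exactly when $0\le\alpha\le b$, and its output is $\alpha$.

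**Splitter.** Place $\eta_0,\eta_1,\eta_2$ of length $h$ at $v_0,v_1,v_2$, and mark $v_0$ and $v_2$. Since $h\ge3$, the equations are

$$\alpha+\eta_0=0,\qquad\eta_0+\eta_1+\eta_2=0.$$

The outputs are the ends of a branch from $v_1$ to depth $h$ and a branch from $v_2$ to depth $h+1$. Their values are $\eta_1$ and $\eta_2$, which can be any two numbers with sum $\alpha$.

**Halver for type (A).** Place $\eta_0,\eta_1,\eta_2$ of length $k$ at $v_0,v_1,v_2$, and $\xi$ of length $\ell$ at $v_0$. Add a branch from $v_1$ to depth $k$ and a branch from $v_2$ to depth $k+1$. Mark $v_0$, $v_2$ and the ends of both branches. Since $k\ge3$ and $\ell\ge k+2$, the equations are

$$\alpha+\xi+\eta_0=0,\qquad\xi+\eta_0+\eta_1+\eta_2=0,\qquad\xi+\eta_1=0,\qquad\xi+\eta_2=0.$$

Their unique solution is $\xi=\eta_0=-\alpha/2$ and $\eta_1=\eta_2=\alpha/2$.

If $\ell$ is finite, the output is the end of a further branch from $v_0$ to depth $\ell-1$. Its value is $\xi=-\alpha/2$.

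If $\ell=\infty$, give $v_0$ a second child $w$, and place $\xi'$ of length $\infty$ at $w$. Mark the end of a branch from $w$ to depth $k$, which imposes $\xi+\xi'=0$. The output is the end of a second branch from $w$, to depth $k-1\ge2$. Its value is $\eta_0+\xi+\xi'=-\alpha/2$. Nodes below it receive $\xi+\xi'=0$, so it is clean.

**Halver for type (B).** Place $\xi_0,\xi_1,\xi_2$ of length $\ell$ at $v_0,v_1,v_2$, and $\eta_0,\eta_1$ of length 2 at $v_0,v_1$. Add a branch from $v_1$ and a branch from $v_2$, both to depth $\ell$. Mark $v_0,v_1,v_2$, the node at depth 3 on the first branch, and the end of the second branch. Since $\ell\ge4$, the equations are

$$
\begin{gathered}
\alpha+\xi_0+\eta_0=0,\qquad\xi_0+\eta_0+\xi_1+\eta_1=0,\qquad\xi_0+\xi_1+\xi_2+\eta_1=0,\\
\xi_0+\xi_1=0,\qquad\xi_1+\xi_2=0.
\end{gathered}
$$

The last three give $\xi_0=\xi_2=-\xi_1$ and $\eta_1=\xi_1$. The first two then give $\xi_1=\alpha/2$ and $\eta_0=-\alpha/2$. The output is the end of the first branch. Its value is $\xi_1=\alpha/2$.

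Except in the case $\ell=\infty$ checked above, no variable reaches below an output, so all outputs are clean. All the gadgets are proper and binary, and connecting them preserves these properties. In either halver, every variable and the output are forced to equal $\pm\alpha/2$. Thus a halver with integer input has an integer solution exactly when the input is even.

### 3.3. Completion of the proof of Theorem 1

Let $L$ be a menu that is not good.

*Failure of (c).* Take a reflector with input 0 and target 1, and feed its output into a halver. This system has a real solution with entries in $[-1,1]$ and has no integer solution. Lemma 1 with $M=1$ gives an instance whose LP optimum is at most $K$ and whose integer optimum exceeds $K$. This proves (c)⇒(a).

*NP-hardness.* We reduce from Subset Sum [4]. We are given positive integers $a_1,\dots,a_q$ and $B\le\sum_ia_i$, and must decide whether some of the $a_i$ sum to $B$. Let $r$ be the least integer with $2^r>\sum_ia_i$.

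For $0<a<2^r$, build a *tester for $a$* as follows.

1. Pass the input $\alpha$ through a filter for $[0,a]$ and then into a splitter, with outputs $\beta$ and $\gamma$.
2. Pass $\beta$ through $r$ halvers in series.
3. Pass $\gamma$ through a reflector with target 0 and then through a filter for $[0,2^r-a]$.

The tester has an integer solution exactly when there are integers $\beta,\gamma$ with

$$0\le\alpha\le a,\qquad\alpha=\beta+\gamma,\qquad\beta\in2^r\mathbb Z,\qquad a-2^r\le\gamma\le0.$$

These conditions imply $0\le\beta\le2^r$, so $\beta\in\{0,2^r\}$. If $\beta=0$, then $\alpha=\gamma\le0$ and hence $\alpha=0$. If $\beta=2^r$, then $\alpha\ge a$ and hence $\alpha=a$. Conversely, the inputs $0$ and $a$ are realized by $(\beta,\gamma)=(0,0)$ and $(2^r,a-2^r)$. The tester therefore accepts exactly the inputs $0$ and $a$, and in both cases all its variables lie in $[-2^r,2^r]$.

Now start with a reflector with input 0 and target $B$. Follow it by a chain of $q-1$ splitters, which produces $q$ outputs subject only to having sum $B$. Attach a tester for $a_i$ to the $i$th output.

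This system is proper and binary, and it has $O(qr)$ nodes for fixed $L$. It has an integer solution if and only if the Subset Sum instance is solvable. In that case it has one with entries in $[-2^r,2^r]$, since the variables of the chain are, up to sign, sums of subsets of the $a_i$. Lemma 1 with $M=2^r$ completes the reduction. □

### 3.4. Contract length as part of the input

By Theorem 3, the hardness for a fixed menu is of the weak kind. Our last result shows that the restriction to fixed menus in that theorem is needed, even for permanent capacity and a single contract length.

**Theorem 4.** *Model (1) with $L=\{k,\infty\}$ is strongly NP-hard when $k$ is part of the input. Unless P = NP, this problem has no fully polynomial-time approximation scheme.*

**Proof.** We reduce from One-in-Three 3SAT without negated literals [4]. Suppose there are $q$ Boolean variables, each occurring in some clause. Number the occurrences $1,\dots,p$ so that clause $c$ consists of occurrences $3c-2,3c-1,3c$. Put $k=p+q+1$.

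Take a path $v_0,\dots,v_{p+q}$ rooted at $v_0$. For $1\le g\le p$, place a nonnegative variable $\eta_g$ of length $k$ at $v_g$. For $1\le s\le q$, place a free variable $\xi_s$ of length $\infty$ at $v_{p+s}$. Write $X_0=0$ and $X_s=\xi_1+\dots+\xi_s$.

For $0\le s\le q$, $0\le i<j\le p$ and $b\in\{0,1\}$, we can impose the equation

$$X_s+\eta_{i+1}+\dots+\eta_j=b\tag{4}$$

as follows. Add a branch from $v_{p+s}$ to depth $3k$. On it, place a free variable $\omega$ of length $k$ at depth $k+i$, and a free variable $\omega'$ of length $\infty$ at depth $k+j$. Mark its nodes at depths $k+i$, $k+j$ and $3k$, with targets $b$, 0 and 0. The equations are

$$X_s+\sum_{g>i}\eta_g+\omega=b,\qquad X_s+\sum_{g>j}\eta_g+\omega+\omega'=0,\qquad X_s+\omega'=0.$$

The last two determine $\omega'=-X_s$ and $\omega=-\sum_{g>j}\eta_g$. The first then becomes (4).

Using a separate branch for each equation, impose

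- $X_0+\eta_{3c-2}+\eta_{3c-1}+\eta_{3c}=1$ for every clause $c$;
- $X_s+\eta_g=0$ whenever $g$ is an occurrence of Boolean variable $s$.

In an integer solution, the first family sets exactly one occurrence in each clause to 1 and the other two to 0. The second makes all occurrences of a Boolean variable equal. An integer solution therefore gives a one-in-three assignment. Conversely, such an assignment gives an integer solution with entries in $[-p,p]$, by taking $-X_s$ to be the truth value of variable $s$.

The system is proper and has polynomial size. Lemma 1 with $M=p$ gives an equivalent instance in which all numbers, including the numerators and denominators of the probabilities and unit costs, are polynomially bounded. This proves strong NP-hardness. Since objective values are integers, a solution within a factor $1+1/(2K)$ of the optimum decides whether the optimum is at most $K$. As $K$ is polynomially bounded, the second claim follows. □

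## 4. Conclusion

The integrality theorem of [10] extends to the menus $\{1,2,\infty\}$ and $\{1,k,k+1\}$, to their subsets, and to no other menu. Unless P = NP, these are also the only fixed menus for which the problem can be solved exactly in polynomial time. Every other fixed menu admits a fully polynomial-time approximation scheme.

Our reductions use prices that vary from node to node, so they do not settle the complexity under stationary prices. We also leave open whether the factor 2 in Corollary 1 can be improved when the lengths are part of the input.
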